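# An elementary proof of uniform subvector inference in affine moment models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the regularized support function confidence sets of Gafarov (2025) are uniformly valid, together with the Gaussian approximation and the rates behind them. The argument rests on two observations: (i) one linear system maps any point of the identified set to a nearby point of its sample analog with the same binding constraints; (ii) the sample Lagrangian is exactly quadratic, and evaluating it at two points bounds the errors in both the value and the solution. No solution or value function is differentiated. The resulting bounds hold in finite samples, with explicit constants, under a weaker rank condition than the original one.

## 1. Introduction

Affine moment inequalities often identify a parameter only up to a polytope. Regression with bracketed outcomes is the standard instance (Manski and Tamer, 2002). The sharp bounds on one coefficient are then values of linear programs with estimated coefficients, and their plug-in estimators need not be asymptotically normal.

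Gafarov (2025), henceforth G, restores normality with a vanishing quadratic penalty and corrects the resulting bias conservatively. The main theorem of G, Theorem 3, states that the associated confidence sets have uniformly valid asymptotic coverage. It relies on population bounds (Theorem 1) and a uniform Gaussian approximation (Theorem 2). I prove all three, keeping their numbers. All references to the text of G are to the version of July 12, 2024.

The proof has two ingredients. First, the rank assumptions are condensed into a lower bound on the smallest singular value of one matrix, the constraint matrix bordered by the diagonal matrix of constraint values. This bound controls the multipliers. It also gives every point of the identified set a nearby *companion* that is feasible in the sample and has the same binding constraints.

Second, the sample Lagrangian, taken at the population multiplier, is evaluated at the sample solution and at the companion of the population solution. This traps the linearization error between two explicit bounds, and comparing the bounds gives the rate for the solution. A second companion controls the bias correction.

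The original proof passes through twelve lemmas. It uses strong regularity, an implicit function theorem for generalized equations, a second-order directional envelope theorem, and a directional delta method. None of these is needed here. Apart from linear algebra and basic facts on weak convergence, I use only the Karush–Kuhn–Tucker (KKT) conditions, Lyapunov's central limit theorem, and a moment inequality for sums.

The individual tools have precedents.

- The Gram matrix of the bordered matrix is the one in the multiplier estimate of Glad and Polak (1979), and changing slacks by relative amounts is the affine-scaling idea of Dikin (1967).
- The existence of nearby feasible points goes back to Hoffman (1952) and Robinson (1975), and stability of definite quadratic programs to Daniel (1973).
- Bounding a value from above by a feasible point and from below by duality is standard (Bonnans and Shapiro, 2000).
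- The exactness part of Theorem 1 is due to Mangasarian and Meyer (1979), and I use the argument of Friedlander and Tseng (2007) for it.

My contribution is to combine these ideas into a direct proof that tracks the dependence on the penalty.

Section 2 introduces the model and reviews related work. Section 3 states the results, Section 4 concludes, and the Appendix contains the proofs.

Norms are Euclidean for vectors and Frobenius for matrices. Write $\eta_1(M)=\min_{\|u\|=1}\|M'u\|$, which is 1-Lipschitz in $M$. If $\eta_1(M)>0$, the equation $Mx=y$ has the solution $x=M'(MM')^{-1}y$, and $\|x\|\le\|y\|/\eta_1(M)$. The symbols $O_{\mathcal P}$ and $o_{\mathcal P}$ denote stochastic orders as $n\to\infty$ that hold uniformly over $P\in\mathcal P$. The Lévy–Prokhorov metric is $\pi$, and $z_{1-\alpha}$ is the standard normal $(1-\alpha)$-quantile.

## 2. Setup, an example, and related literature

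### 2.1. The identified set and its projection

The data $W_1,\dots,W_n$ are i.i.d. $k\times(d+1)$ matrices with law $P$ and empirical law $\mathbb P_n$. Put $g(W,\theta)=W(\theta',-1)'$ and

$$(A\mid b)=E_PW,\qquad m(\theta)=E_Pg(W,\theta)=A\theta-b .$$

Hats denote sample analogs. The identified set $\Theta(P)\subset\mathbb R^d$ is defined by $p\le d$ equalities $m_j(\theta)=0$ and $k-p$ inequalities $m_j(\theta)\le0$. Among the inequalities are $2d$ deterministic ones that define a fixed box $\Theta$, so both $\Theta(P)$ and $\Theta(\mathbb P_n)$ lie in $\Theta$. Fix $R\ge1$ with $1+\|\theta\|^2\le R^2$ on $\Theta$.

**Assumption 1.** $\Theta(P)\ne\emptyset$.

The target of inference is the interval $\mathcal S(P)=\{\theta_1:\theta\in\Theta(P)\}=[\underline v(P),\overline v(P)]$. Replacing $\theta$ by $-\theta$ exchanges the roles of the endpoints and preserves all assumptions and constants below, so I treat the lower endpoint.

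### 2.2. Example: a flat face

**Example 1.** Let $\Theta=[-1,1]\times[0,1]$, and add the inequality $E[X]\theta_2-\theta_1\le0$, where $X\sim N(\rho,1)$ and $|\rho|\le1/2$. Then $\underline v(P)=\min\{0,\rho\}$. At $\rho=0$ an entire edge is optimal. The plug-in estimator equals $\min\{0,\hat\rho\}$ with probability approaching one, and it has a non-Gaussian limit.

### 2.3. Review of existing results

Shapiro (1991) derives such non-Gaussian limits in general. Cho and Russell (2024) avoid them by perturbing the program at random, at the cost of enlarging the identified set. Voronin (2025) and Budanova and Mbakop (2026) obtain inference under weaker constraint qualifications, using penalization and feasibility tests respectively. These papers study other procedures, and I know of no proof of G's theorem besides the original. In optimization, Subotić, Hauswirth, and Dörfler (2020) give explicit Lipschitz constants for primal and dual solutions, again by way of the implicit function theorem.

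## 3. Main results

### 3.1. Bounds from the regularized program

For $\mu\ge0$, let

$$f_\mu(x)=x_1+\mu\|x\|^2,\qquad v(\mu)=\min_{x\in\Theta(P)}f_\mu(x),$$

so that $v(0)=\underline v(P)$. The objective is convex and differentiable and the constraints are affine. Hence a feasible $\theta$ is optimal if and only if there is a multiplier $\lambda\in\mathbb R^k$, nonnegative on the inequalities, such that

$$e_1+2\mu\theta+A'\lambda=0,\qquad \lambda_jm_j(\theta)=0\ \text{ for all }j\tag{1}$$

(Rockafellar, 1970, Section 28). Here $e_1$ is the first coordinate vector. Denote a solution and its multiplier by $\theta(\mu)$ and $\lambda(\mu)$. For $\mu>0$, the solution is unique by strict convexity.

**Theorem 1.** *Under Assumption 1, for all $\kappa\ge\mu\ge0$ and any choice of $\theta(0)$,*

$$v(\mu)-\mu\|\theta(0)\|^2\le\underline v(P)\le v(\mu)-\mu\|\theta(\kappa)\|^2 .$$

*There is $\bar\mu(P)>0$ such that the right inequality is an equality when $\mu\le\kappa<\bar\mu(P)$. If $\theta(0)$ is unique, the left inequality is an equality when $\mu<\bar\mu(P)$.*

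*Proof.* See Appendix A.3.

### 3.2. Large-sample results

#### 3.2.1. The class of distributions

G considers the laws that satisfy Assumption 1 and the next two assumptions with common positive constants $\underline\eta,\underline s,\varepsilon,B$.

**Assumption 2.** Let $J$ be any set of constraints that contains all the equalities.

- **A.** If $|J|=d$, the rows of $(A\mid b)$ indexed by $J$ form a matrix with $\eta_1\ge\underline\eta$.
- **B.** If $|J|=d+1$, then $\sum_{j\in J}m_j(\theta)^2\ge\underline s^2$ for all $\theta\in\Theta(P)$.

**Assumption 3.** $E_P\|W\|^{2+\varepsilon}\le B^{2+\varepsilon}$.

In particular, $\|(A\mid b)\|\le B$. Let $D(\theta)=\operatorname{diag}(m_1(\theta),\dots,m_k(\theta))$. Assumption 2 will be used only through the following consequence.

**Condition 1.** $\eta_1\big((A\mid D(\theta))\big)\ge\gamma$ for all $\theta\in\Theta(P)$.

**Lemma 1.** *Assumptions 2 and 3 imply Condition 1 with a constant $\gamma>0$ that depends only on $\underline\eta,\underline s,B,R,k$.*

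*Proof.* See Appendix A.1.

From now on, $\mathcal P$ is the class of laws satisfying Assumptions 1 and 3 and Condition 1 with common positive constants $\varepsilon,B,\gamma$. With $\gamma$ from Lemma 1, it contains the class of G.

**Remark 1.** The matrix $(A\mid D(\theta))$ has full row rank exactly when the constraints binding at $\theta$ have linearly independent gradients. Condition 1 is thus a uniform version of the linear independence constraint qualification, and by compactness a nondegenerate box satisfies it in every dimension. In contrast, Assumption 2.A, read as covering the box constraints, cannot hold when $d-p\ge4$. The four box rows for $\theta_1$ and $\theta_2$ span at most three dimensions.

#### 3.2.2. Finite-sample bounds and the Gaussian approximation

Define the sampling error and two constants by

$$\delta=\|(\hat A\mid\hat b)-(A\mid b)\|,\qquad L=\frac{3R}{\gamma},\qquad c=\min\Big\{\frac1{2RL},\ \frac{\gamma}{4R+4BL}\Big\}.$$

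The bias correction of G uses the vector $\hat\theta^*$ with coordinates

$$\hat\theta^*_i=\max\{|x_i|:\ x\in\Theta(\mathbb P_n),\ x_1\le\hat v(0)+\mu\}.\tag{2}$$

The following deterministic result contains all the optimization theory needed for inference.

**Proposition 1.** *Let $P\in\mathcal P$ and $0<\mu\le1$. The pair $(\theta,\lambda)=(\theta(\mu),\lambda(\mu))$ is unique, and $\|\lambda\|\le L$. If $\delta\le c\mu$, its sample analog $(\hat\theta,\hat\lambda)$ exists and is unique, and*

$$-\frac{L^2\delta^2}{4\mu}\le\hat v(\mu)-v(\mu)-\lambda'\hat m(\theta)\le2L^2\delta^2,\tag{3}$$

$$\|\hat\theta-\theta\|\le\frac{2L\delta}{\mu},\qquad\|\hat\lambda-\lambda\|\le\frac{10L\delta}{\gamma},\tag{4}$$

$$v(\mu)-\mu\|\hat\theta^*\|^2\le\underline v(P)+2RL\mu\delta.\tag{5}$$

*Proof.* See Appendix A.2.

Now evaluate all these objects at $\mu=\mu_n$, and put

$$Y_i=\lambda'g(W_i,\theta),\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad\sigma_n^2=E_PY_1^2,\qquad\hat\sigma_n^2=\frac1n\sum_{i=1}^n\big(\hat\lambda'g(W_i,\hat\theta)\big)^2 .$$

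By (1), $E_PY_1=\lambda'm(\theta)=0$.

**Theorem 2.** *Let $\mu_n\to0$ and $\mu_n\sqrt n\to\infty$. With probability approaching one uniformly over $\mathcal P$, the pair $(\hat\theta,\hat\lambda)$ exists and is unique. Moreover,*

$$\sqrt n\big(\hat v(\mu_n)-v(\mu_n)\big)=S_n+O_{\mathcal P}\Big(\frac1{\mu_n\sqrt n}\Big),\tag{6}$$

$$\hat\theta-\theta=O_{\mathcal P}\Big(\frac1{\mu_n\sqrt n}\Big),\qquad\hat\lambda-\lambda=O_{\mathcal P}\Big(\frac1{\sqrt n}\Big),\qquad\hat\sigma_n-\sigma_n=o_{\mathcal P}(1),\tag{7}$$

$$\sup_{P\in\mathcal P}\pi\Big(\sqrt n\big(\hat v(\mu_n)-v(\mu_n)\big),\ N(0,\sigma_n^2)\Big)\to0.\tag{8}$$

*Proof.* See Appendix A.4.

On the exceptional event, the statistics may be defined in any measurable way.

### 3.3. Uniform coverage

Fix $\sigma_0>0$. The bias-corrected estimator and lower confidence limit of G are

$$\hat v^{\rm out}=\hat v(\mu_n)-\mu_n\|\hat\theta^*\|^2,\qquad\underline\ell_\alpha=\hat v^{\rm out}-z_{1-\alpha}n^{-1/2}\max\{\hat\sigma_n,\sigma_0\}.$$

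Let $-\overline\ell_\alpha$ be the same lower limit for the parameter $-\theta$. The confidence sets are $\mathrm{CB}=[\underline\ell_\alpha,\infty)$ and $\mathrm{CI}=[\underline\ell_{\alpha/2},\overline\ell_{\alpha/2}]$.

**Theorem 3.** *Let $0<\alpha<1/2$, $\mu_n\to0$, and $\mu_n\sqrt n\to\infty$. For both $C=\mathrm{CB}$ and $C=\mathrm{CI}$,*

$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}\inf_{x\in\Theta(P)}P(x_1\in C)\ \ge\ \liminf_{n\to\infty}\inf_{P\in\mathcal P}P\big(\mathcal S(P)\subset C\big)\ \ge\ 1-\alpha .$$

*For $C=\mathrm{CB}$, the first inequality is an equality.*

*Proof.* See Appendix A.5.

**Remark 2.** The one-sided bound (5) replaces the last lemma of Appendix A in G, which asserts uniform $\sqrt n$-consistency of $\hat\theta^*$ for its population analog. That assertion fails in Example 1. There, any two rows of $(A\mid b)$ are independent and no three constraints bind together, so by compactness Assumptions 1–3 hold with common constants. For $\rho=2\mu_n$, the population analog of $\hat\theta_2^*$ is $1/2$, while $\hat\theta^*_2=\mu_n/\hat\rho$ with probability approaching one. The difference, $(\rho-\hat\rho)/(2\hat\rho)$, is of exact order $1/(\mu_n\sqrt n)$. Theorem 3 shows that the coverage conclusion of G is unaffected.

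## 4. Conclusion

Uniform validity of the regularized confidence sets follows from one linear system and one quadratic identity. The argument treats equalities, slack inequalities, and binding inequalities with zero multipliers alike. It also shows that the factor $1/\mu$ enters the linearization error (3) only from below, the direction in which an error widens the confidence set.

## References

Bonnans, J. F., and A. Shapiro (2000): *Perturbation Analysis of Optimization Problems*. Springer.

Budanova, S., and E. Mbakop (2026): "Inference on Linear Programs via Feasibility Testing," arXiv:2610.25453.

Cho, J., and T. M. Russell (2024): "Simple Inference on Functionals of Set-Identified Parameters Defined by Linear Moments," *Journal of Business & Economic Statistics*; arXiv:1810.03180.

Daniel, J. W. (1973): "Stability of the Solution of Definite Quadratic Programs," *Mathematical Programming*, 5, 41–53.

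Dikin, I. I. (1967): "Iterative Solution of Problems of Linear and Quadratic Programming," *Soviet Mathematics Doklady*, 8, 674–675.

Friedlander, M. P., and P. Tseng (2007): "Exact Regularization of Convex Programs," *SIAM Journal on Optimization*, 18, 1326–1350.

Gafarov, B. (2025): "Simple Subvector Inference on Sharp Identified Set in Affine Models," *Journal of Econometrics*; arXiv:1904.00111.

Glad, T., and E. Polak (1979): "A Multiplier Method with Automatic Limitation of Penalty Growth," *Mathematical Programming*, 17, 140–155.

Hoffman, A. J. (1952): "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Mangasarian, O. L., and R. R. Meyer (1979): "Nonlinear Perturbation of Linear Programs," *SIAM Journal on Control and Optimization*, 17, 745–752.

Manski, C. F., and E. Tamer (2002): "Inference on Regressions with Interval Data on a Regressor or Outcome," *Econometrica*, 70, 519–546.

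Robinson, S. M. (1975): "Stability Theory for Systems of Inequalities. Part I: Linear Systems," *SIAM Journal on Numerical Analysis*, 12, 754–769.

Rockafellar, R. T. (1970): *Convex Analysis*. Princeton University Press.

Shapiro, A. (1991): "Asymptotic Analysis of Stochastic Programs," *Annals of Operations Research*, 30, 169–186.

Subotić, I., A. Hauswirth, and F. Dörfler (2020): "Quantitative Sensitivity Bounds for Nonlinear Programming and Time-varying Optimization," arXiv:2006.10693.

von Bahr, B., and C.-G. Esseen (1965): "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$," *Annals of Mathematical Statistics*, 36, 299–303.

Voronin, A. (2025): "The Linear Programming Approach to Partially Identified Models," arXiv:2503.14940.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Fix $x\in\Theta(P)$. By homogeneity, it suffices to bound $\|u\|$ by a constant whenever $\|A'u\|\le1$ and $\|D(x)u\|\le1$.

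Let $J$ consist of the equalities and $d-p$ inequalities with the smallest values of $|m_j(x)|$. Split $u=u_J+u_{J^c}$ accordingly. For $j\notin J$, Assumption 2.B applied to $J\cup\{j\}$ gives $|m_j(x)|\ge\underline s/\sqrt k$. Hence $\|u_{J^c}\|\le\sqrt k/\underline s$.

Since $b'u=x'A'u-\sum_jm_j(x)u_j$, we have $\|(A\mid b)'u\|\le R+\sqrt k$. Assumption 2.A now gives

$$\underline\eta\|u_J\|\le\|(A\mid b)'u_J\|\le R+\sqrt k+B\sqrt k/\underline s .$$

Take $1/\gamma$ to be the sum of the bounds on $\|u_J\|$ and $\|u_{J^c}\|$. ∎

### A.2. Companion points and proof of Proposition 1

Note that $\|\hat m(x)-m(x)\|\le R\delta$ for all $x\in\Theta$.

**Lemma 2** (Companion point). *Let $P\in\mathcal P$ and $L\delta\le1$. For every $x\in\Theta(P)$ there is $\tilde x\in\Theta(\mathbb P_n)$ such that $\|\tilde x-x\|\le L\delta$, and $\hat m_j(\tilde x)=0$ if and only if $m_j(x)=0$.*

*Proof.* As $\delta\le\gamma/3$, Condition 1 gives $\eta_1\big((\hat A\mid D(x))\big)\ge2\gamma/3$. So the system

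$$\hat Ah+D(x)t=m(x)-\hat m(x)$$

has a solution with $\|(h,t)\|\le3R\delta/(2\gamma)=L\delta/2<1$. With $\tilde x=x+h$, its $j$th row reads

$$\hat m_j(\tilde x)=(1-t_j)\,m_j(x).$$

Since $1-t_j>0$, every constraint keeps its sign. ∎

*Proof of Proposition 1.*

**Step 1: Population multipliers.** For $0\le\mu\le1$, (1) says that $A'\lambda=-(e_1+2\mu\theta)$ and $D(\theta)\lambda=0$. By Condition 1, these equations determine $\lambda$ from $\theta$, and $\gamma\|\lambda\|\le1+2R\le3R$. Thus $\|\lambda\|\le L$, also when $\mu=0$.

Now let $\mu>0$ and $\delta\le c\mu$. Then $L\delta\le1$, so $\Theta(\mathbb P_n)$ is nonempty by Lemma 2. The sample program therefore has a unique solution $\hat\theta$ and at least one multiplier $\hat\lambda$.

**Step 2: Value and solution.** The function $f_\mu+\lambda'\hat m$ is quadratic with Hessian $2\mu I$. By (1), its gradient at $\theta$ is $(\hat A-A)'\lambda$. So for every $x$,

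$$f_\mu(x)+\lambda'\hat m(x)=v(\mu)+\lambda'\hat m(\theta)+\lambda'(\hat A-A)(x-\theta)+\mu\|x-\theta\|^2.\tag{9}$$

At $x=\hat\theta$ we have $\lambda'\hat m(x)\le0$, so the left side is at most $\hat v(\mu)$. At the companion $x=\tilde\theta$ of $\theta$ we have $\lambda'\hat m(x)=0$, so the left side is at least $\hat v(\mu)$. With $r=\|\hat\theta-\theta\|$, these two evaluations give

$$\mu r^2-L\delta r\ \le\ \hat v(\mu)-v(\mu)-\lambda'\hat m(\theta)\ \le\ L^2\delta^2+\mu L^2\delta^2\ \le\ 2L^2\delta^2 .$$

The left side is at least $-L^2\delta^2/(4\mu)$, which proves (3). Comparing the two ends and multiplying by $\mu\le1$ gives $\mu r(\mu r-L\delta)\le2L^2\delta^2$. Hence $\mu r\le2L\delta$, the first bound in (4).

**Step 3: Sample multipliers.** Let $K$ be the set of $j$ with $m_j(\theta)=0$ or $\hat m_j(\hat\theta)=0$. For $j\in K$,

$$|m_j(\theta)|\le|m_j(\theta)-\hat m_j(\hat\theta)|\le Br+R\delta .$$

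If $u$ is supported on $K$, Condition 1 therefore gives

$$\gamma\|u\|\le\|A'u\|+\|D(\theta)u\|\le\|\hat A'u\|+(\delta+Br+R\delta)\|u\| .$$

By Step 2, $\delta+Br+R\delta\le(2R+2BL)c\le\gamma/2$. Thus $\|u\|\le2\|\hat A'u\|/\gamma$.

The difference $u$ of two sample multipliers is supported on $K$ and has $\hat A'u=0$, so $\hat\lambda$ is unique. The vector $u=\hat\lambda-\lambda$ is also supported on $K$, and (1) and its sample analog give

$$\|\hat A'u\|=\|2\mu(\hat\theta-\theta)+(\hat A-A)'\lambda\|\le5L\delta .$$

This proves the second bound in (4).

**Step 4: Bias correction.** Let $(\theta^0,\lambda^0)$ be a population solution and multiplier at $\mu=0$. By (1), the affine function $x_1+\lambda^{0\prime}m(x)$ is constant and equal to $v(0)$. For $x\in\Theta(\mathbb P_n)$, it follows that

$$x_1\ge x_1+\lambda^{0\prime}\hat m(x)\ge v(0)-LR\delta .$$

So $v(0)\le\hat v(0)+LR\delta$. The companion $y$ of $\theta^0$ then satisfies

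$$y_1\le v(0)+L\delta\le\hat v(0)+2RL\delta\le\hat v(0)+\mu .$$

Thus $y$ is feasible in (2), and $\|y\|\le\|\hat\theta^*\|$. Since $\|\theta^0\|^2-\|y\|^2\le2R\|\theta^0-y\|\le2RL\delta$,

$$v(\mu)\le f_\mu(\theta^0)=v(0)+\mu\|\theta^0\|^2\le v(0)+\mu\|\hat\theta^*\|^2+2RL\mu\delta ,$$

which is (5). ∎

### A.3. Proof of Theorem 1

The case $\mu=0$ is trivial, so let $\mu>0$. The left inequality is $v(\mu)\le f_\mu(\theta(0))$. For $\kappa>\mu$, adding $f_\mu(\theta(\mu))\le f_\mu(\theta(\kappa))$ and $f_\kappa(\theta(\kappa))\le f_\kappa(\theta(\mu))$ gives $\|\theta(\kappa)\|\le\|\theta(\mu)\|$. Hence $v(\mu)-\mu\|\theta(\kappa)\|^2\ge e_1'\theta(\mu)\ge v(0)$ for all $\kappa\ge\mu$.

Let $\theta^\circ$ minimize $\|x\|^2$ over $\Theta(P)\cap\{x_1\le v(0)\}$, and let $\nu\ge0$ be a multiplier of the added constraint. By the KKT conditions, $\theta^\circ$ minimizes $\|x\|^2+\nu x_1$ over $\Theta(P)$. It also minimizes $x_1$ there. So for $0<\mu<\bar\mu(P):=1/(1+\nu)$, it minimizes

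$$f_\mu(x)=\mu(\|x\|^2+\nu x_1)+(1-\mu\nu)x_1 .$$

On this range $\theta(\mu)=\theta^\circ$ and $v(\mu)=v(0)+\mu\|\theta^\circ\|^2$, which gives both equality claims. ∎

### A.4. Proof of Theorem 2

Since $E_P\delta^2\le B^2/n$, we have $\delta=O_{\mathcal P}(n^{-1/2})$ and

$$\sup_{P\in\mathcal P}P(\delta>c\mu_n)\le\frac{B^2}{c^2n\mu_n^2}\to0.\tag{10}$$

As $S_n=\sqrt n\,\lambda'\hat m(\theta)$, Proposition 1 gives existence and uniqueness, the expansion (6), and the first two rates in (7).

Next, $|Y_i|\le LR\|W_i\|$, so $E_P|Y_1|^{2+\varepsilon}\le(LRB)^{2+\varepsilon}$. For independent centered $X_i$ and $1\le q\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum X_i|^q\le2\sum E|X_i|^q$. Take $X_i=Y_i^2-\sigma_n^2$ and $q=\min\{2,1+\varepsilon/2\}$. Then $\tilde\sigma_n^2=n^{-1}\sum Y_i^2$ satisfies $E_P|\tilde\sigma_n^2-\sigma_n^2|^q=O(n^{1-q})$ uniformly, so $\tilde\sigma_n-\sigma_n=o_{\mathcal P}(1)$. The triangle inequality in $L^2(\mathbb P_n)$ gives

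$$|\hat\sigma_n-\tilde\sigma_n|\le\big(R\|\hat\lambda-\lambda\|+L\|\hat\theta-\theta\|\big)\Big(\frac1n\sum_{i=1}^n\|W_i\|^2\Big)^{1/2}=o_{\mathcal P}(1).$$

This completes (7).

Finally, take any sequence $P_n\in\mathcal P$. Every subsequence has a further subsequence along which $\sigma_n\to\sigma\in[0,LRB]$. Along it,

$$S_n\Rightarrow N(0,\sigma^2),\tag{11}$$

by Lyapunov's theorem if $\sigma>0$ and by Chebyshev's inequality if $\sigma=0$. In view of (6), both laws in (8) converge weakly to $N(0,\sigma^2)$, so their distance tends to zero. The sequence $P_n$ was arbitrary, and (8) follows. ∎

### A.5. Proof of Theorem 3

On the event $\delta\le c\mu_n$, adding (5) to the upper bound in (3) gives

$$\sqrt n\big(\hat v^{\rm out}-\underline v(P)\big)\le S_n+\zeta_n,\qquad\zeta_n=\sqrt n\,(2L^2\delta^2+2RL\mu_n\delta)=o_{\mathcal P}(1).$$

So by (10), uniformly over $\mathcal P$,

$$P\big(\underline\ell_\alpha>\underline v(P)\big)\le P(T_n>z_{1-\alpha})+o(1),\qquad T_n=\frac{S_n+\zeta_n}{\max\{\hat\sigma_n,\sigma_0\}} .$$

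Choose $P_n\in\mathcal P$ and a subsequence along which the left side tends to $\limsup_n\sup_{P}P(\underline\ell_\alpha>\underline v(P))$ and $\sigma_n$ tends to some $\sigma$. By (7), (11), and Slutsky's lemma, $T_n\Rightarrow\tau Z$, where $Z$ is standard normal and $\tau=\sigma/\max\{\sigma,\sigma_0\}\in[0,1]$. Because $z_{1-\alpha}>0$, the law of $\tau Z$ has no atom there, and $\Pr(\tau Z>z_{1-\alpha})\le\alpha$. Hence

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(\underline\ell_\alpha>\underline v(P)\big)\le\alpha .$$

This is coverage of $\mathcal S(P)$ by CB. Applying it at level $\alpha/2$ to both $\theta$ and $-\theta$ and taking a union bound gives coverage of $\mathcal S(P)$ by CI.

A set that covers $\mathcal S(P)$ covers each of its points, which gives the first inequality of the theorem. For CB it is an equality, since CB contains $\mathcal S(P)$ exactly when it contains the point $\underline v(P)\in\mathcal S(P)$. ∎
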